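# Optimal Complexity of the Nonconvex Bundle Stopping Test and a Variable Metric Method without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex bundle methods stop when an aggregate subgradient and the locality measures of its terms are small. A randomized variable metric method, with bounded and uniformly positive-definite matrices, is given which needs neither a line search nor semismoothness. For every Lipschitz function that is bounded below and whose gradient is available almost everywhere, it passes the usual test (quadratic distance measure, tolerance $\epsilon$) after $O(\epsilon^{-2})$ expected evaluations. No randomized method has a dimension-free bound of better order. A second phase, which solves quadratic programs, bounds all linearization errors from above by any $\eta>0$ at an additional cost polylogarithmic in $1/\eta$.

**Key Words.** Nonsmooth minimization, nonconvex minimization, bundle methods, variable metric methods, oracle complexity.

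## 1. Introduction

We consider the minimization of a function $f:\mathbb R^N\to\mathbb R$ which is Lipschitz continuous with constant $L$, from a starting point $x_1$ with $f(x_1)-\inf f\le\Delta$. One evaluation at $y$ returns $f(y)$ and a Clarke subgradient $g(y)\in\partial f(y)$; see Ref. 1. We assume throughout that

$$g\text{ is Borel measurable and }g(y)=\nabla f(y)\text{ for almost all }y.\tag{1}$$

Every Lipschitz function has such a selection.

Bundle methods (Refs. 2–4) recognize approximate stationarity as follows. An *aggregate* at $x$ consists of finitely many points $y_j$, subgradients $g_j\in\partial f(y_j)$, and weights $\lambda_j>0$ with sum one. Its linearization errors are

$$e_j=f(x)-f(y_j)-g_j^T(x-y_j),$$

and we write

$$\tilde g=\sum_j\lambda_jg_j,\qquad \tilde e=\sum_j\lambda_je_j,\qquad \tilde s^2=\sum_j\lambda_j|y_j-x|^2.$$

In the variable metric (VM) method of Vlček and Lukšan (Ref. 4), the stopping test is

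$$w=\tilde g^TH\tilde g+2\tilde\alpha\le\epsilon,\qquad \tilde\alpha=\sum_j\lambda_j\max\big[\,|e_j|,\ \gamma|y_j-x|^\omega\big].\tag{2}$$

Here $H$ is positive definite, $\gamma>0$, and usually $\omega=2$. Their earlier method for convex functions (Ref. 5) worked well on nonconvex problems, but without a proof. In Ref. 4, they added a line search, which is finite under a semismoothness hypothesis, and showed that (2) is eventually satisfied. No bound on the number of evaluations was obtained. We ask how many evaluations (2) requires and whether the line search is needed.

Complexity bounds for bundle methods are known for convex and weakly convex functions; see e.g. Refs. 6–7. For general Lipschitz functions, the theory concerns the condition of Goldstein (Ref. 8),

$$|\tilde g|\le\sigma,\qquad \max_j|y_j-x|\le\delta,\tag{3}$$

which ignores the linearization errors. Randomized methods reach (3) in $O(L^2\Delta/(\delta\sigma^3))$ evaluations, some with a logarithmic factor; see Refs. 9–12. Deterministic methods have no dimension-free bound (Refs. 13–14). Condition (3) guarantees only $|e_j|\le2L\delta$. Hence, these results give errors at most $\eta$ at the cost $O(L^3\Delta/(\eta\sigma^3))$, which is $O(\epsilon^{-5/2})$ for (2). We know of no better earlier bound for general Lipschitz functions.

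Our results show that control of the linearization errors costs much less. Let $\sigma\le L$ and $\delta\sigma\le\Delta$.

(a) The three-term aggregation of Ref. 4, with one random trial point in place of the line search, reaches (3) together with $\sum_j\lambda_j|e_j|\le\delta\sigma$ in $O(L^2\Delta/(\delta\sigma^3))$ expected evaluations. With bounded matrices, it passes (2) for $\omega=2$ in $O(\epsilon^{-2})$ expected evaluations.

(b) For any $\eta\in(0,\delta\sigma]$, condition (3) together with the one-sided bound $\max_je_j\le\eta$ can be reached with only $O((L/\sigma)^2\log^5(2L\delta/\eta))$ further expected evaluations. This phase uses the full bundle.

(c) If $\sigma/L$ and $\delta\sigma/\Delta$ are small, $\Delta\le L^2\delta/\sigma$, and the dimension is large, the bound in (a) is optimal among all randomized methods, already for weakly convex functions.

In particular, the dimension-free complexity of (2) with $\omega=2$ is $\Theta(\epsilon^{-2})$.

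Sampling along the search segment is due to Ref. 9, and the use of a small random perturbation to Refs. 10–11. Their analysis shows that the sampled subgradient is useful on average. This can fail once the subgradient is charged with its linearization error. Our main observation is that the aggregation needs only the positive part of the resulting gain, whose mean can still be bounded from below. The shrinking scales in (b) follow the idea of recursive regularization from convex optimization (Ref. 15).

Lower bounds for (3), for a class of methods containing the linear span methods, were given recently by Kornowski (Ref. 16). We prove (c) directly in order to cover all randomized methods. The proof combines the max functions of Ref. 17 with the chains and random rotations of Ref. 18.

Section 2 states the method, and Section 3 proves (a) and global convergence. Sections 4 and 5 prove (b) and (c).

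## 2. Derivation of the Method

As in Ref. 4, the method generates basic points $x_k$ and trial points $y_{k+1}$ along the directions $d_k=-H_k\tilde g_k$. A descent step moves the basic point. A null step keeps it and improves the aggregate.

The line search of Ref. 4 makes every null step useful, and for this purpose it must sometimes accept very short descent steps. We allow useless null steps instead, and require a fixed amount of decrease from every descent step.

**Algorithm 2.1.**

*Data.* A tolerance $\epsilon\ge0$, matrix bounds $0<\varrho\le h$, and a distance parameter $\gamma\in(0,1/h]$.

*Step 0. Initiation.* Evaluate $f(x_1)$ and $g(x_1)$, and set $k=1$.

*Step 1. Descent Step Initialization.* Set $\tilde g_k=g(x_k)$ and $\tilde\alpha_k=0$. Choose a symmetric matrix with $\varrho I\preceq H_k\preceq hI$.

*Step 2. Stopping Criterion.* Set $w_k=\tilde g_k^TH_k\tilde g_k+2\tilde\alpha_k$, and terminate if $w_k\le\epsilon$.

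*Step 3. Trial Point.* Set $d_k=-H_k\tilde g_k$ and choose a positive $\tau_k\in[\epsilon/w_k,1]$. Independently, draw $t_k$ uniformly from $[0,\tau_k/2]$ and $\xi_k$ uniformly from the ball $|\xi|\le\tau_kw_k/(300L)$. Evaluate $f(y_{k+1})$ and $g_{k+1}=g(y_{k+1})$ at

$$y_{k+1}=x_k+t_kd_k+\xi_k.$$

*Step 4. Descent Test.* If

$$f(y_{k+1})\le f(x_k)-\tau_kw_k/100,\tag{4}$$

set $x_{k+1}=y_{k+1}$, increase $k$ by one, and go to Step 1.

*Step 5. Aggregation.* Set

$$e_{k+1}=f(x_k)-f(y_{k+1})-g_{k+1}^T(x_k-y_{k+1}),$$

$$\alpha_{k+1}=\max[\,|e_{k+1}|,\ \gamma|y_{k+1}-x_k|^2].$$

Minimize over the unit simplex

$$\varphi(\lambda_1,\lambda_2,\lambda_3)=\big|H_k^{1/2}(\lambda_1g(x_k)+\lambda_2g_{k+1}+\lambda_3\tilde g_k)\big|^2+2(\lambda_2\alpha_{k+1}+\lambda_3\tilde\alpha_k).$$

If $e_{k+1}<-\tau_kw_k$, one may *discard* the trial point by imposing $\lambda_2=0$. With the minimizing weights, set

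$$\tilde g_{k+1}=\lambda_1g(x_k)+\lambda_2g_{k+1}+\lambda_3\tilde g_k,\qquad \tilde\alpha_{k+1}=\lambda_2\alpha_{k+1}+\lambda_3\tilde\alpha_k.$$

*Step 6. Matrix Update.* Choose a symmetric matrix with $\varrho I\preceq H_{k+1}\preceq H_k$. Set $x_{k+1}=x_k$, increase $k$ by one, and go to Step 2.

All choices may depend measurably on the past. In particular, the SR1 and BFGS updates of Ref. 4 can be used at Steps 6 and 1 whenever they respect the stated bounds. Our estimates allow these updates but do not show a gain from them. Discarding will be needed only for Section 4.

We write $M=hL^2$.

**Lemma 2.1.** The pair $(\tilde g_k,\tilde\alpha_k)$ has the form (2), with $\omega=2$, for an aggregate at $x_k$. Its points are among $x_k$ and the undiscarded trial points since the last descent step. In a null step, $w_{k+1}\le w_k$. Moreover,

$$w_k\le M,\qquad L|d_k|\le\sqrt{Mw_k},\qquad |y_{k+1}-x_k|^2\le\tau_k^2hw_k/3.\tag{5}$$

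**Proof.** The representation follows by induction from Steps 1 and 5. In a null step, $H_{k+1}\preceq H_k$ gives $w_{k+1}\le\varphi(0,0,1)=w_k$. Since $w_k\le M$ after Step 1, this bound holds always. Finally, $|d_k|^2\le hw_k$ and $|\xi_k|\le\tau_k\sqrt{hw_k}/300$, which give the other two bounds. □

**Lemma 2.2.** Suppose that the semismoothness hypothesis of Ref. 4 holds: for all $x,d$, all $t_i\downarrow0$, and all $g_i\in\partial f(x+t_id)$,

$$\limsup_i g_i^Td\ge\liminf_i[f(x+t_id)-f(x)]/t_i.$$

Then every Borel selection $g$ of $\partial f$ satisfies (1). Moreover, on every line, $d^Tg(x+td)$ is the derivative of $\phi(t)=f(x+td)$ for almost all $t$.

**Proof.** Put $\vartheta(t)=d^Tg(x+td)$. Wherever $\phi'(t)$ exists, the hypothesis gives $\liminf_{s\downarrow t}\vartheta(s)\ge\phi'(t)$. If $t$ is also a Lebesgue point of $\vartheta$, it follows that $\vartheta(t)\ge\phi'(t)$. Replacing $d$ by $-d$ gives equality almost everywhere. The Fubini theorem, applied to coordinate lines, yields (1). □

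The perturbation $\xi_k$ serves only to obtain this derivative property. Under the hypothesis of Lemma 2.2, one can therefore take $\xi_k=0$, and the algorithm does not use $L$.

## 3. Global Convergence and Complexity of the Method

We first express the progress of a null step by a nonnegative gain (Lemma 3.1). We then show that every iteration makes a fixed amount of progress in expectation (Lemma 3.2). This gives the complexity bound (Theorem 3.1) and the stationarity of cluster points (Theorem 3.2).

For every trial point, define

$$V_k=\begin{cases}\max[0,\ w_k/2+d_k^Tg_{k+1}-\alpha_{k+1}],&\text{if }e_{k+1}\ge-\tau_kw_k,\\0,&\text{otherwise},\end{cases}$$

and

$$Z_k=\begin{cases}1/w_k,&\text{in a descent step},\\V_k^2/(4Mw_k^2),&\text{in a null step}.\end{cases}$$

By (5), $V_k\le2\sqrt{Mw_k}$. Thus, in both cases,

$$V_k^2/(4Mw_k^2)\le Z_k\le1/w_k.\tag{6}$$

**Lemma 3.1.** In a null step with $w_{k+1}>0$, one has $1/w_{k+1}\ge1/w_k+Z_k$.

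**Proof.** We may assume $V_k>0$, so that the trial point is not discarded. Expanding $\varphi$ and using $\tilde g_k^TH_k\tilde g_k+\tilde\alpha_k\ge w_k/2$, we get

$$w_{k+1}\le\varphi(0,\lambda,1-\lambda)\le w_k-2\lambda V_k+4M\lambda^2,\qquad\lambda\in[0,1].$$

The choice $\lambda=V_k/(4M)\le1/2$ gives $w_k-w_{k+1}\ge V_k^2/(4M)$. Divide by $w_kw_{k+1}\le w_k^2$. □

**Lemma 3.2.** Conditionally on everything preceding the random draws of iteration $k$,

$$\mathbb E Z_k\ge1/(5184M).$$

**Proof.** We omit the iteration indices and put $b=\tau w$. By (1) and the Fubini theorem, for almost every $\xi$, the Lipschitz function

$$\phi(t)=f(x+\xi+td)-f(x+\xi)$$

satisfies $\phi'(t)=d^Tg(x+\xi+td)$ for almost all $t$. Fix such a $\xi$. It suffices to estimate the expectation over $t$.

Since $2L|\xi|\le b/150$, the linearization error satisfies, almost everywhere,

$$|e-(t\phi'(t)-\phi(t))|\le b/150.\tag{7}$$

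We claim that, almost everywhere,

$$|\phi(t)|\le b/36\quad\Longrightarrow\quad V\ge\tfrac12\big(\phi'(t)+w/9\big).\tag{8}$$

This is trivial if $\phi'(t)\le-w/9$. Otherwise, (7) and $t\le\tau/2$ give

$$e\ge-b/18-b/36-b/150\ge-b.$$

By (5) and $\gamma h\le1$, we have $\gamma|y-x|^2\le w/3$. Together with (7) and $t\le1/2$, this gives $\alpha\le|\phi'(t)|/2+w/3$. Hence,

$$V\ge w/6+\phi'(t)-|\phi'(t)|/2.$$

The right-hand side equals $w/6+\phi'/2$ for $\phi'\ge0$, and $\frac32(\phi'+w/9)$ for $\phi'<0$. This proves (8).

Let $t^*$ be the first $t\in[0,\tau/2]$ with $|\phi(t)|=b/36$, or $t^*=\tau/2$ if there is none. There are two cases.

(a) Suppose that $\phi(t^*)>-b/36$. Then $\phi(t^*)=b/36$ or $t^*=\tau/2$. In either event, $\phi(t^*)+t^*w/9\ge b/36$. Since $V\ge0$ everywhere, integration of (8) over $[0,t^*]$ gives

$$\mathbb EV\ge\frac1\tau\big(\phi(t^*)+t^*w/9\big)\ge w/36.$$

By (6) and the Jensen inequality, $\mathbb EZ\ge1/(4\cdot36^2M)=1/(5184M)$.

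(b) Suppose that $\phi(t^*)=-b/36$. We have $\phi(0)=0$, and $\phi$ has Lipschitz constant $\sqrt{Mw}$. Therefore, $\phi\le-b/72$ on a subinterval of $[0,t^*]$ of length $b/(72\sqrt{Mw})$. On this subinterval,

$$f(y)-f(x)\le-b/72+b/300\le-b/100.$$

A descent step thus has probability at least $\sqrt{w/M}/36\ge w/(36M)$, so that $\mathbb EZ\ge1/(36M)$. □

**Theorem 3.1.** Let $\epsilon>0$ and $S=1+100\Delta/\epsilon$. The number $K$ of trial points generated by Algorithm 2.1 satisfies

$$\mathbb EK\le10368\,\frac{hL^2}{\epsilon}\,S.$$

For $p\in(0,1)$, with probability at least $1-p$,

$$K\le10368\,\frac{hL^2}{\epsilon}\,\big(2S+\ln(1/p)\big).$$

**Proof.** Divide the iterations into groups, each ending at a descent step, except possibly the last. By (4), each descent step decreases $f$ by at least $\epsilon/100$. Hence, there are at most $S$ groups.

Whenever a trial point is generated, $w_k>\epsilon$. In any finite initial part of a group, the terms $Z_k$ other than the last sum to less than $1/\epsilon$ by Lemma 3.1. The last term is less than $1/\epsilon$ by (6). Thus, on every run,

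$$\sum_{k\le K}\epsilon Z_k\le2S.\tag{9}$$

Taking expectations and using Lemma 3.2 proves the first assertion.

For the second, assume $\epsilon<M$, since otherwise $K=0$. Put $\epsilon Z_k=1$ for $k>K$. The variables $\epsilon Z_k$ lie in $[0,1]$ and have conditional means at least $\mu=\epsilon/(5184M)$. Since $\exp(-z)\le1-z/2$ on $[0,1]$,

$$\mathbb E\exp\Big(-\sum_{k\le n}\epsilon Z_k\Big)\le\exp(-n\mu/2).$$

By (9), $\mathbb P(K\ge n)\le\exp(2S-n\mu/2)$, as required. □

**Theorem 3.2.** Let $\epsilon=0$ and $\tau_k=1$ for all $k$. With probability one, either the algorithm stops at a stationary point or every cluster point $\bar x$ of $\{x_k\}$ satisfies $0\in\partial f(\bar x)$.

**Proof.** Let $\partial_\delta f(x)$ be the convex hull of the subgradients at points within distance $\delta>0$ of $x$; this set is compact. In the aggregate of Lemma 2.1, the points farther than $\delta$ from $x_k$ have total weight at most $w_k/(2\gamma\delta^2)$. Replacing their subgradients by $g(x_k)$ gives

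$$\operatorname{dist}(0,\partial_\delta f(x_k))\le\sqrt{w_k/\varrho}+Lw_k/(\gamma\delta^2).$$

Since $\bigcap_{\delta>0}\partial_\delta f(x)=\partial f(x)$, a point $x_k$ with $w_k=0$ is stationary. So is every limit of points $x_k$ along which $w_k\to0$.

If there are infinitely many descent steps, then $w_k\to0$ along them by (4). Every basic point is then the origin of a descent step, so every cluster point is such a limit.

It remains to consider an infinite run with finitely many descent steps. Then $x_k$ is eventually constant. The proof of Theorem 3.1 can be started at any iteration and with any positive rational tolerance. It shows that $\liminf w_k=0$ on almost every infinite run, which completes the proof. □

**Corollary 3.1.** Let $\delta>0$ and $0<\sigma\le L$. In an expected number

$$O\Big(\frac{L^2}{\sigma^2}\Big(1+\frac{\Delta}{\delta\sigma}\Big)\Big)\tag{10}$$

of evaluations, Algorithm 2.1 with suitable parameters finds an aggregate satisfying (3) and

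$$\sum_j\lambda_j|e_j|\le\delta\sigma,\qquad\min_je_j\ge-\delta\sigma.\tag{11}$$

**Proof.** Take $\varrho=h=1/\gamma=\delta/\sigma$, $\epsilon=\delta\sigma$, and $\tau_k=\epsilon/w_k$, and discard whenever this is allowed. By (5), $|y_{k+1}-x_k|^2\le h\epsilon=\delta^2$. The other conditions follow from $w_k\le\epsilon$ and the discarding rule. Theorem 3.1 gives (10). □

The next lemma shows what (11) adds to (3). We call $f$ *$\nu$-weakly convex* if $f+(\nu/2)|\cdot|^2$ is convex.

**Lemma 3.3.** If $f$ is $\nu$-weakly convex, every aggregate at $x$ satisfies, for all $z$,

$$f(x)-f(z)\le\tilde e+\nu\tilde s^2+|\tilde g||z-x|+\nu|z-x|^2.\tag{12}$$

If $f$ or $-f$ is $(\sigma/\delta)$-weakly convex, then (3) and (11) imply that some point within distance $2\delta$ of $x$ has a subgradient of norm at most $8\sigma$.

**Proof.** To get (12), average the inequalities

$$f(z)\ge f(x)-e_j+g_j^T(z-x)-(\nu/2)|z-y_j|^2$$

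and use $|z-y_j|^2\le2|z-x|^2+2|y_j-x|^2$.

For the second assertion, we may assume that $f$ is $\nu$-weakly convex with $\nu=\sigma/\delta$. Indeed, (3) and the first part of (11) are invariant under $f\mapsto-f$. Let $z$ minimize $f+2\nu|\cdot-x|^2$, and put $D=|z-x|$. Then $f(x)-f(z)\ge2\nu D^2$, so (12) gives $D^2\le2\delta^2+\delta D$. Hence $D\le2\delta$, and $4\nu(x-z)\in\partial f(z)$ has norm at most $8\sigma$. □

**Remark 3.1.** Condition (3) alone has no such consequence, even for convex functions. For $f(u,v)=\max[|u|,20\sigma v]$ with $\sigma\le1/20$, it holds at $(0,\delta/(40\sigma))$. However, all subgradients in the half-plane $v>0$ have norm greater than $8\sigma$.

## 4. Reduction of the Linearization Errors

It is noted in Ref. 4 that the absolute value of $e_j$ in (2) is not necessary for convergence. We now show that, without it, the error tolerance enters the complexity only through its logarithm.

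A *model* $\check f$ is the maximum of finitely many planes $\ell(z)=f(y)+g(y)^T(z-y)$. The planes are not shifted, and they need not lie below $f$.

**Lemma 4.1.** Let $G>0$ and $0<\kappa\le L$. Suppose that a model $\check f$, a point $x$, and a vector $p$ satisfy

$$\check f(x)\le f(x)+G,\qquad\check f(u)\ge f(x)-G+p^T(u-x)\quad\text{for all }u.\tag{13}$$

With $O((L/\kappa)^2\log^2(2L/\kappa))$ expected evaluations, all within distance $5G/\kappa$ of $x$, one can enlarge the model and find $z$ and $p^+\in\partial\check f(z)$ such that

$$|z-x|\le4G/\kappa,\qquad|p^+-p|\le\kappa,\qquad f(z)-\check f(z)\le G/2.$$

**Proof.** By (13), $|p|\le L$. Subtract $f(x)+p^T(\cdot-x)$ from $f$ and from all planes. We may then assume that $f(x)=0$ and $p=0$, with Lipschitz constant $2L$. Thus, $\check f\ge-G$ and $\check f(x)\le G$. Put

$$\mu=\kappa^2/(4G),\qquad\zeta=\kappa/(256L),\qquad\Lambda=\ln(1+1/\zeta).$$

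Repeat the following three steps.

1. Compute the minimizer $z=x+d$ and the minimum value $v$ of $\check f+(\mu/2)|\cdot-x|^2$. If $f(z)-\check f(z)\le G/2$, return $z$ and $p^+=-\mu d$.
2. Independently, draw $t\in[0,1]$ with density $1/[\Lambda(1-t+\zeta)]$ and $\xi$ uniformly from the ball $|\xi|\le G/(64L)$.
3. Compute the plane $\ell$ at $x+td+\xi$. Add it to the model if $\ell(x)\le G$.

(i) The inequalities $\check f\ge-G$ and $\check f(x)\le G$ persist. Hence, $v\in[-G,G]$ and $(\mu/2)|d|^2\le2G$. This gives $|d|\le4G/\kappa$ and $\mu|d|\le\kappa$. Also, $-\mu d\in\partial\check f(z)$ by optimality. It remains to count the passes.

(ii) Consider a pass that does not return. Let $V=\max[0,\ell(z)-\check f(z)]$ if $\ell$ is added, where $\check f$ is the model before the addition. Let $V=0$ otherwise. We claim that

$$\mathbb EV\ge G/(8\Lambda).\tag{14}$$

Fix $\xi$ with the derivative property used in Lemma 3.2, and define

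$$\psi(t)=f(x+\xi+td)-(1-t)f(x+\xi)-tf(z+\xi).$$

Then $\psi(0)=\psi(1)=0$ and $\zeta|\psi'|\le4\zeta L|d|\le G/16$. For almost all $t$,

$$\ell(x+\xi)=f(x+\xi)+\psi-t\psi',\qquad\ell(z+\xi)=f(z+\xi)+\psi+(1-t)\psi'.$$

Since $4L|\xi|\le G/16$ and $f(z)-\check f(z)>G/2$, we obtain

$$\ell(x)\le G/16+\psi-t\psi',\qquad\ell(z)-\check f(z)\ge3G/8+\psi+(1-t+\zeta)\psi'.$$

If $|\psi|\le G/8$ and $\psi'>-G/8$, the first inequality shows that $\ell$ is added. The second, with $1-t+\zeta\le2$, then gives

$$V\ge(1-t+\zeta)(\psi'+G/8).\tag{15}$$

Since (15) is trivial for $\psi'\le-G/8$, it holds almost everywhere on $\{|\psi|\le G/8\}$.

This set contains an interval $[t_1,t_2]$ with

$$\psi(t_2)-\psi(t_1)+(t_2-t_1)G/8\ge G/8.$$

If $\psi$ attains $G/8$, let $t_2$ be the first such point and $t_1$ the last zero before it. If $\psi$ attains $-G/8$, let $t_1$ be the last such point and $t_2$ the first zero after it. If it attains neither value, take $[0,1]$. Integrating (15) over this interval against the density of $t$ proves (14).

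(iii) Suppose that $V>0$. The new model dominates every convex combination of $\ell$ and

$$\ell_0(u)=\check f(z)-\mu d^T(u-z).$$

The slopes of these two affine functions differ by at most $4L$, and

$$\ell_0(u)+(\mu/2)|u-x|^2=v+(\mu/2)|u-z|^2.$$

Therefore, the next minimum value satisfies

$$v^+\ge v+\lambda V-8\lambda^2L^2/\mu,\qquad\lambda\in[0,1].$$

Since $V\le2G+2L|d|\le10LG/\kappa$, the choice $\lambda=\mu V/(16L^2)$ is admissible. It gives $v^+\ge v+\mu V^2/(32L^2)$, which holds also for $V=0$.

By (14) and the Jensen inequality, each nonreturning pass increases $v$ by at least $2^{-13}G\kappa^2/(L\Lambda)^2$ in conditional expectation. The total increase is at most $2G$. Hence, the expected number of such passes is at most $2^{14}(L\Lambda/\kappa)^2$. □

**Theorem 4.1.** Let $\delta>0$, $0<\sigma\le L$, and $0<\eta\le\delta\sigma$. A point and an aggregate satisfying (3) and $\max_je_j\le\eta$ can be found in an expected number

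$$O\Big(\frac{L^2}{\sigma^2}\Big(\frac{\Delta}{\delta\sigma}+\log^5\frac{2L\delta}{\eta}\Big)\Big)$$

of evaluations. All errors $e_j$ of this aggregate are equal.

**Proof.** Apply Corollary 3.1 with $\delta/200$ and $\sigma/2$, obtaining an aggregate at a point $x^0$. Let $\check f$ be the maximum of its planes. By (11), condition (13) holds at $x^0$ with $p=\tilde g$ and $G_0=\delta\sigma/400$.

Put $G_i=2^{-i}G_0$, let $J$ be the least positive integer with $G_J\le\eta$, and set

$$\kappa_i=(\sigma/10)(2^{-i/2}+1/J),\qquad0\le i<J.$$

For $i=0,1,\ldots$, apply Lemma 4.1 with $G_i$ and $\kappa_i$. Stop as soon as its output satisfies $f(z)-\check f(z)\le\eta$, which happens after at most $J$ applications. If we do not stop, then $0<f(z)-\check f(z)\le G_{i+1}$. Since $p^+\in\partial\check f(z)$, condition (13) then holds for $z$, $p^+$, and $G_{i+1}$, so the process can continue.

The final $p^+$ is a convex combination of the slopes of planes active at the final point $z$. Each of these planes has the error $f(z)-\check f(z)\le\eta$. Moreover,

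$$|p^+|\le\sigma/2+\sum_i\kappa_i\le\sigma,\qquad\sum_i5G_i/\kappa_i\le(\delta/8)\sum_i2^{-i/2}\le\delta/2.$$

Thus, $z$ and all points of the model lie within $\delta/2$ of $x^0$, and (3) holds.

Finally, $\kappa_i\ge\sigma/(10J)$, so the second phase costs $O(J^3(L/\sigma)^2\log^2(20LJ/\sigma))$ expected evaluations. Both $J$ and the last logarithm are $O(\log(2L\delta/\eta))$. □

## 5. Lower Bound

The lower bound concerns the conditions

$$|\tilde g|\le\sigma,\qquad\tilde s\le\delta,\qquad\tilde e\le\delta\sigma,\tag{16}$$

which are weaker than the conclusions of Corollary 3.1 and Theorem 4.1. A method may evaluate at arbitrary points. It need only return a point at which such an aggregate exists. The oracle returns the subgradient of least norm, which satisfies (1) for weakly convex functions.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $\sigma\le L/1024$ and $\delta\sigma\le10^{-6}\Delta$, and let $N$ exceed a suitable fixed polynomial in $L/\sigma$. Consider any randomized method making at most

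$$c\,\frac{L^2}{\sigma^2}\min\Big[\frac{\Delta}{\delta\sigma},\frac{L^2}{\sigma^2}\Big]\tag{17}$$

evaluations. There is an $L$-Lipschitz, $(\sigma/\delta)$-weakly convex function with $f(0)-\inf f\le\Delta$ for which, with probability at least $3/4$, no aggregate at the returned point satisfies (16).

We first construct an unscaled function. Let $m$ be a positive multiple of 256, let $T$ be an integer with $1\le T\le m/256$, and put $\theta=1/(8m)$ and $R=m^2$. Let $\chi$ be a nondecreasing $C^1$ function equal to 0 on $(-\infty,1/4]$ and to 1 on $[3/4,\infty)$, with $\chi'\le4$ and $\chi'$ Lipschitz with constant 16. A piecewise quadratic function has these properties.

For $z=(z_{ij})\in\mathbb R^{T\times m}$, set $\Psi_0=1$ and

$$\Psi_i(z)=\chi\Big(\frac1m\sum_{j=1}^m\chi(z_{ij})\Big),\qquad a_i(z)=\max\Big[0,\ \max_{j\le m}(\Psi_{i-1}(z)-z_{ij}-\theta j)\Big].$$

With $a=(a_1,\ldots,a_T)$, define

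$$\Phi(z)=|a(z)|-\sum_{i=1}^{T-1}\Psi_i(z).$$

For a matrix $U$ with orthonormal columns $u_{ij}\in\mathbb R^N$, let

$$F(x)=\max[\Phi(U^Tx),\ 4(|x|-R)].$$

**Lemma 5.1.** The function $F$ is 4-Lipschitz and $(320/m)$-weakly convex, and $F(0)-\inf F\le T$. If $|x|>3R$ or $u_{Tm}^Tx<3/4$, then no aggregate for $F$ at $x$ satisfies

$$\sqrt m\,|\tilde g|\le1/16,\qquad\tilde s^2\le10^{-8}m,\qquad\tilde e\le10^{-5}.\tag{18}$$

**Proof.** (i) The function $\Phi$ is the maximum of

$$c_1-\sum_{i=1}^Tc_i(z_{ij_i}+\theta j_i)-\sum_{i=1}^{T-1}(1-c_{i+1})\Psi_i(z)\tag{19}$$

over all indices $j_i$ and all $c_i\ge0$ with $\sum c_i^2\le1$. By the chain rule, $|\nabla\Psi_i|\le16/\sqrt m$, and $\nabla\Psi_i$ has Lipschitz constant $(16\cdot16+4\cdot16)/m=320/m$.

Different $\Psi_i$ depend on disjoint blocks of variables. Hence, the gradient of (19) has norm at most $1+16\sqrt{T/m}\le2$ and Lipschitz constant $320/m$. Also, $\Phi(0)\le1$ and $\Phi\ge1-T$. This proves the first assertions, and shows that $F(x)=4(|x|-R)$ for $|x|>2R+1$.

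(ii) We construct $p$ with $|p|\le\sqrt m/4$ and

$$F(x+tp)\le F(x)-t/16,\qquad t\in[0,1].\tag{20}$$

If $|x|>3R$, take $p=-x/(32|x|)$.

Otherwise, put $z=U^Tx$ and $a=a(z)$. Then $|a|\ge1/8$. Indeed, if all $a_i<1/8$, then $\Psi_{i-1}=1$ implies $z_{ij}>3/4$ for all $j$, and so $\Psi_i=1$. Induction would give $z_{Tm}>3/4$.

Set $v_{ij}=a_i/(8|a|)$ if $z_{ij}\le1$, and $v_{ij}=0$ otherwise. Then $|v|\le\sqrt m/8$. Coordinates with $z_{ij}>1$ contribute only negative terms to $a_i$. If the values $\Psi_i$ are held fixed, the step $tv$ therefore multiplies each $a_i$ by at most $1-t/(8|a|)$. The true values $\Psi_i$ can only increase along $v$, and their coefficients in (19) are nonpositive. Hence,

$$\Phi(z+tv)\le\Phi(z)-t/8.$$

If $|x|<R/2$, take $p=Uv$. The norm term in $F$ stays below $-R$ on the segment, so it is inactive and (20) holds.

If $|x|\ge R/2$, take $p=Uv-x/(32|x|)$. The first term of $F$ decreases by at least $t/8-2t/32=t/16$. Since $z^Tv\le mT/8\le R/2048$, we also have

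$$|x+tp|\le|x|+t\,\frac{x^Tp}{|x|}+\frac{t^2|p|^2}{2|x|}\le|x|-\frac t{64}.$$

Thus, the second term of $F$ decreases by at least $t/16$ as well.

(iii) Apply (12) at the point $x+tp$, with $t=1/640$. Its last term is at most $20t^2=t/32$. By (20),

$$t/32\le\tilde e+320\tilde s^2/m+t\sqrt m\,|\tilde g|/4.$$

Under (18), this would give $1/40960\le1.32\cdot10^{-5}$, which is false. □

**Lemma 5.2.** Let $K=mT/4$, let $U$ be uniformly distributed, and let

$$N\ge mT+144KmTR^2/\theta^2.$$

Any method making fewer than $K$ evaluations of $F$ returns, with probability at least $3/4$, a point with $|x|>3R$ or $|u_{Tm}^Tx|<\theta/2$.

**Proof.** Fix the random choices of the method. We may assume that it makes $K-1$ evaluations, and we count its output as the $K$th point.

Write $k=(i-1)m/4+l$, where $0\le k<K$ and $0\le l<m/4$. Let $I_k$ consist of all indices in the blocks before block $i$, and the first $l$ indices of block $i$. Consider the open set

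$$O_k=\{z:\ |z_{i'j}|<\theta/2\text{ for all }(i',j)\notin I_k\}.$$

On $O_k$, we have $\Psi_{i'}=0$ for $i'\ge i$, and $a_{i'}=0$ for $i'>i$. In $a_i$, the term $j=l+1$ exceeds all later terms. Hence, on $O_k$, the function $\Phi$ depends only on the coordinates in $I_k\cup\{(i,l+1)\}$.

For $k\le K-2$, this index set lies in $I_{k+1}$. Let $F_k$ be obtained from $F$ by replacing the columns of $U$ outside $I_{k+1}$ by zero. Then $F_k=F$ near every $x$ with $U^Tx\in O_k$ or $|x|>3R$.

Run the method with its $(k+1)$st evaluation answered according to $F_k$. Its $(k+1)$st point $x$ then depends only on the columns in $I_k$. Given these columns, any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $N-mT$. If $|x|\le3R$, the Chebyshev inequality gives

$$\mathbb P(|u^Tx|\ge\theta/2)\le\frac{36R^2}{\theta^2(N-mT)}.$$

By a union bound, with probability at least $3/4$, for every $k<K$ the $(k+1)$st point satisfies $|x|>3R$ or $U^Tx\in O_k$. On this event, the modified run coincides with the true run. Since $(T,m)\notin I_{K-1}$, the assertion follows. □

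**Proof of Theorem 5.1.** Let $m$ be the largest multiple of 256 not exceeding $(L/(64\sigma))^2$. Then $m\ge L^2/(8192\sigma^2)$. Put

$$A=10^6\delta\sigma,\qquad B=4A/L,\qquad T=\min[m/256,\lfloor\Delta/A\rfloor],$$

and let $f(x)=AF(x/B)$. By Lemma 5.1, $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. It is weakly convex with constant $20L^2/(Am)\le\sigma/\delta$.

An aggregate for $f$ satisfying (16) rescales to an aggregate for $F$ with

$$|\tilde g|\le4\sigma/L,\qquad\tilde s^2/m\le512(\delta\sigma/A)^2,\qquad\tilde e\le10^{-6}.$$

These bounds imply (18). By Lemmas 5.1 and 5.2, a method with fewer than $mT/4$ evaluations fails with probability at least $3/4$ for random $U$, and hence for some fixed $U$. This gives (17). □

**Corollary 5.1.** Fix $L,\Delta,\gamma>0$ and $H=I$. As $\epsilon\downarrow0$, the least expected number of evaluations needed to satisfy (2), in the worst case over all dimensions and all $L$-Lipschitz functions with initial gap at most $\Delta$ and oracle (1), is

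(a) $\Theta(\epsilon^{-2})$ for $\omega=2$, with or without the absolute value of $e_j$;

(b) $\Theta(\epsilon^{-3/2-1/\omega})$ for $\omega>2$, without the absolute value of $e_j$.

**Proof.** For the upper bounds, take $\sigma=\sqrt{\epsilon/2}$ and $\delta=c'\epsilon^{1/\omega}$, where $c'>0$ is small and depends only on $\gamma$ and $\omega$. In case (a), Corollary 3.1 gives $\tilde\alpha\le\delta\sigma+\gamma\delta^2\le\epsilon/4$. In case (b), apply Theorem 4.1 with $\eta=\epsilon/4$. Its logarithmic term is of lower order.

For the lower bounds, let $\epsilon\le1$. By the Jensen inequality, either form of (2) implies (16) with $\sigma=\sqrt\epsilon$ and $\delta=\max[1,\gamma^{-1/\omega}]\epsilon^{1/\omega}$. The quantity (17) then has order $\epsilon^{-3/2-1/\omega}$. By Theorem 5.1, a method that always succeeds exceeds this number of evaluations with probability at least $3/4$ on some function. □

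**Remark 5.1.** The bounds (10) and (17) agree in all parameters when $\Delta\le L^2\delta/\sigma$. We have not determined the dependence on $\Delta$ beyond this range. Theorem 4.1 does not bound the errors from below, and we do not know whether $\sum_j\lambda_j|e_j|\le\eta$ can also be reached at a cost polylogarithmic in $1/\eta$. The constants have not been optimized, and no numerical experiments are reported.
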